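\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\PrM}{\mathfrak P}
\newcommand{\ett}{\mathbf 1}

\begin{document}

\title{A Short Proof of Well-Posedness for Reflected BSDEs in Infinite Horizon with Stochastic Lipschitz Coefficients}
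\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Perninge's existence and uniqueness theorem for infinite horizon reflected backward stochastic differential equations with stochastic Lipschitz coefficients. As in that theorem, the changes of drift allowed by the $z$-coefficient are assumed to define probability measures, under which the data have square integrable, decaying bounds. The solution is the limit of one increasing sequence of standard reflected equations, and one maximum principle gives both the a priori bounds and uniqueness. As an application we recover the saddle point of the associated discounted robust stopping problem.
\end{abstract}

\section{Introduction}
The theory of non-linear backward stochastic differential equations (BSDEs) goes back to \cite{PP}. Reflected equations (RBSDEs) with a uniformly Lipschitz driver were solved on bounded intervals by El Karoui et al.\ \cite{EK}. The half-line was treated in \cite{HLW}, for deterministic, integrable Lipschitz coefficients.

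Control problems with unbounded drift lead to Lipschitz coefficients that are unbounded processes. For such drivers see \cite{BK,BC} and, with reflection, \cite{EHO}. Perninge \cite{P} combined them with an infinite horizon by considering
\begin{align}\label{eq:rbsde}
\begin{cases}
Y_t=Y_T+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdW_s+K_T-K_t,\qquad 0\le t\le T<\infty,\\
Y_T\to0\quad\Prob\text{-a.s.\ as }T\to\infty,\\
Y\ge S\quad\text{and}\quad\int_0^\infty(Y_t-S_t)dK_t=0.
\end{cases}
\end{align}
His main result, \cite[Proposition 3.5]{P}, is that \eqref{eq:rbsde} has exactly one solution in a weighted $\mcS^2$-space. It requires that all drifts bounded by the $z$-coefficient give Girsanov measures, and that $f(\cdot,0,0)$ and $S^+$ have decaying bounds under these measures (Assumption~\ref{ass:main} below). Conditions of this kind appear in \cite{LRTY} for constant Lipschitz coefficients. The general theory of \cite{PR} allows stochastic coefficients, but its authors note that their integrability conditions are not comparable with those of \cite{P}.

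The only proof of this result that we know of is the original one. It truncates $f^+$ and $f^-$ separately and solves the resulting double sequence of equations by \cite{HLW}. It then bounds $Y$, $Z$ and $K$ uniformly over the measures, proves a Cauchy estimate, and takes two successive limits. In Theorem~\ref{thm:main} we obtain the full result from the following observation. \emph{If the terminal value of an RBSDE is the barrier itself, then the solution increases with the horizon.} We first raise the barrier, so that it vanishes at infinity, and check at the end that the solution never touches the raised part. Convergence thus needs only an upper bound. That bound, the final check and uniqueness are three uses of Lemma~\ref{lem:max}. There is no double sequence, no Cauchy estimate, and no estimate of $Z$ or $K$ under a changed measure. The only BSDE results we use are those of \cite{EK}.

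The ingredients have precedents. Truncating the reward from below and increasing the horizon are classical in optimal stopping \cite{CRS}. Removing the $z$-dependence by Girsanov's theorem on an infinite horizon is the method of \cite{BH98}. It is combined with hitting times in \cite{P}, where our bound on $Y$ already appears. Localizing a monotone sequence by an a priori bound comes from \cite{BH06}; see \cite{LX} for the reflected case. Auxiliary barriers that turn out to be inactive are used in \cite{EH,Ba}. Those barriers solve dominating equations, whereas ours need not be a semimartingale and serves to give the monotone scheme the right limit.

We also treat the application in \cite{P}. This is a game, in weak formulation, in which a stopping time $\tau$ is chosen to maximize and a control $\alpha$ to minimize
\begin{align}\label{eq:J}
J(\tau,\alpha)=\E\Big[\int_0^\tau e^{-\rho(t)}\phi(t,X^\alpha,\alpha_t)dt+\ett_{[\tau<\infty]}e^{-\rho(\tau)}\psi(\tau,X^\alpha)\Big],
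\end{align}
subject to the path-dependent dynamics
\begin{align}\label{eq:sde}
dX^\alpha_t=a(t,X^\alpha,\alpha_t)dt+\sigma(t,X^\alpha)dW_t,\qquad X^\alpha_0=x_0.
\end{align}
We prove the saddle point theorem \cite[Theorem 4.7]{P} under the same structure, growth and discounting assumptions. Here we solve the RBSDE in a larger space than the one named in \cite[Proposition 4.6]{P}, because the smaller space may contain no solution (Remark~\ref{rem:example}).

Section~\ref{sec:prelim} contains the notation and the result we take from \cite{EK}. The main theorem is proved in Section~\ref{sec:main}, and the game is solved in Section~\ref{sec:game}.

\section{Preliminaries}\label{sec:prelim}
Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mcF,\Prob)$, with augmented natural filtration $(\mcF_t)_{t\ge0}$ and $\mcF=\mcF_\infty$. All processes are progressively measurable, and inequalities between random variables hold a.s. Our notation mostly follows \cite{P}.
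\begin{itemize}
\item $\mcS^2$ is the space of continuous real processes with $\E[\sup_t|U_t|^2]<\infty$, and $\mcH^2$ that of $\R^d$-valued processes with $\E[\int_0^\infty|Z_t|^2dt]<\infty$. Their local versions are $\mcS^{2,loc}$, which contains every continuous real process, and $\mcH^{2,loc}$, which consists of the $Z$ with $\int_0^T|Z_t|^2dt<\infty$ a.s.\ for all $T$.
\item $\mcE(\zeta*W)_t:=\exp(\int_0^t\zeta_sdW_s-\frac12\int_0^t|\zeta_s|^2ds)$. We call $\zeta\in\mcH^{2,loc}$ \emph{admissible} if this process is a martingale. Then $\E^\zeta_T$ denotes expectation under $d\bbQ^\zeta_T:=\mcE(\zeta*W)_Td\Prob$. This measure is equivalent to $\Prob$, agrees with $\bbQ^\zeta_t$ on $\mcF_t$ for $t\le T$, and makes $W^\zeta:=W-\int_0^\cdot\zeta_sds$ a Brownian motion on $[0,T]$.
\item For a c\`adl\`ag process $L\ge0$, $\mcZ^L$ is the set of c\`adl\`ag $\zeta$ with $|\zeta|\le L$. When these are all admissible, $\PrM^L:=\{\bbQ^\zeta_T:\zeta\in\mcZ^L,\ T>0\}$. Note that $\Prob\in\PrM^L$.
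\item For c\`adl\`ag $L^1,L^2\ge0$, $\mcS^{2,L^1,L^2}$ is the space of continuous $U$ for which
\[
\sup_{\bbQ\in\PrM^{L^2}}\E^\bbQ\Big[\sup_{t\ge T}\big|e^{\int_0^tL^1_sds}U_t\big|^2\Big]
\]
is finite for $T=0$ and tends to $0$ as $T\to\infty$.
\item A \emph{barrier} $S$ is a continuous real process. A \emph{driver} is a family of real processes $f(\cdot,y,z)$, $(y,z)\in\R\times\R^d$, such that $f^0:=f(\cdot,0,0)$ satisfies $\int_0^T|f^0_s|^2ds<\infty$ a.s.\ for all $T$.
\item In a \emph{solution} $(Y,Z,K)$ of an RBSDE, $Y$ and $K$ are continuous, $K$ is non-decreasing with $K_0=0$, and $Z\in\mcH^{2,loc}$.
\end{itemize}

\subsection{Prior results on RBSDEs}
\begin{thm}[El Karoui et al.\ \cite{EK}]\label{thm:EK}
Let $\eta$ be a bounded stopping time. Suppose that $f$ is Lipschitz in $(y,z)$ on $[0,\eta)$ with a deterministic constant, and that $\E[\int_0^\eta|f^0_s|^2ds+\sup_{t\le\eta}|S_t^+|^2]<\infty$. For every $\xi\in L^2(\mcF_\eta)$ with $\xi\ge S_\eta$, the equation
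\[
Y_t=\xi+\int_t^\eta f(s,Y_s,Z_s)ds-\int_t^\eta Z_sdW_s+K_\eta-K_t,\qquad Y\ge S,\qquad\int_0^\eta(Y_t-S_t)dK_t=0
\]
has a unique solution in $\mcS^2\times\mcH^2\times\mcS^2$ on $[0,\eta]$. The map $\xi\mapsto(Y,Z,K)$ is continuous from $L^2$ to this space, and $\xi\mapsto Y$ is non-decreasing.
\end{thm}

For constant $\eta$, see Theorem 5.2, Proposition 3.6 and Theorem 4.1 of \cite{EK}. For $\eta\le T$, apply these results on $[0,T]$ to the data $(\xi,\ett_{[0,\eta)}f,S_{\cdot\wedge\eta})$. The Snell envelope representation \cite[Proposition 2.3]{EK} shows that $Y=\xi$ on $[\eta,T]$.

\section{Reflected BSDEs with stochastic Lipschitz coefficients in infinite horizon}\label{sec:main}
The main theorem concerns a driver $f$ and a barrier $S$ with the following properties.

\begin{ass}\label{ass:main}
There are continuous processes $\bar L^y,\underline L^y,L^z\ge0$ and non-negative processes $\bar K^f,\bar K^S\in\mcS^{2,\bar L^y,L^z}$ such that:
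\begin{enumerate}[(i)]
\item Every $\zeta\in\mcZ^{L^z}$ is admissible.
\item For all $t,y,y',z,z'$,
\begin{align*}
|f(t,y',z')-f(t,y,z)|&\le\underline L^y_t|y'-y|+L^z_t|z'-z|,\\
(f(t,y',z)-f(t,y,z))(y'-y)&\le\bar L^y_t|y'-y|^2.
\end{align*}
\item For all $t\ge0$ and $\bbQ\in\PrM^{L^z}$,
\[
\E^\bbQ\Big[\int_t^\infty e^{\int_t^s\bar L^y_rdr}|f^0_s|ds\,\Big|\,\mcF_t\Big]\le\bar K^f_t,\qquad
\E^\bbQ\Big[\sup_{s\ge t}e^{\int_t^s\bar L^y_rdr}S_s^+\,\Big|\,\mcF_t\Big]\le\bar K^S_t.
\]
\end{enumerate}
\end{ass}

This is \cite[Assumption 3.1]{P} without some side conditions that we do not need.\footnote{We omit the $\bbQ$-square integrability of $f(\cdot,y,z)$ and $S^+$, the conditions $\limsup_tS_t\le0$ and $\bar L^y\le\underline L^y$, and the constants $K_f,K_S$. In \cite{P} the sign of $\bar L^y$ is part of the definition of the weighted spaces.} Discounting will turn it into Assumption~\ref{ass:normal} below, which lists what the argument uses and also covers Section~\ref{sec:game}.

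\begin{defn}
For a set $\mcZ$ of admissible processes, $\mcD=\mcD(\mcZ)$ is the set of continuous $U$ such that $U_T\to0$ a.s.\ and, for each $\zeta\in\mcZ$,
\[
\E^\zeta_T\big[\sup_{t\le T}|U_t|\big]<\infty\quad\text{for all }T,\qquad\lim_{T\to\infty}\E^\zeta_T\big[|U_T|\big]=0.
\]
\end{defn}
The set $\mcD$ is a vector space. It contains $(e^{-t})_{t\ge0}$, and it contains every continuous process dominated in absolute value by one of its elements.

\begin{ass}\label{ass:normal}
There are a continuous process $L\ge0$, a set $\mcZ$ of admissible processes $\zeta$ with $|\zeta|\le L$, and a process $B\in\mcD(\mcZ)$ such that:
\begin{enumerate}[(i)]
\item $f(t,\cdot,\cdot)$ is Lipschitz with coefficient $L_t$, and non-increasing in $y$.
\item For any processes $Y,Z,Z'$ there is a $\zeta\in\mcZ$ with
\begin{align}\label{eq:lin}
f(t,Y_t,Z_t)-f(t,Y_t,Z'_t)\le\zeta_t\cdot(Z_t-Z'_t),\qquad t\ge0.
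\end{align}
\item For all $\zeta\in\mcZ$ and $t\le T$,
\begin{align}\label{eq:B}
\E^\zeta_T\Big[\sup_{s\in[t,T]}S_s^++\int_t^T|f^0_s|ds\,\Big|\,\mcF_t\Big]\le B_t.
\end{align}
\end{enumerate}
\end{ass}

We begin with the maximum principle.

\begin{lem}\label{lem:max}
Let $dU=d\Lambda+VdW$, with $\Lambda$ continuous of finite variation and $V\in\mcH^{2,loc}$. Let $R\ge0$ be continuous, let $h\ge0$ be locally integrable in time, and let $\zeta\in\mcZ$. Suppose that $(U-R)^+\in\mcD(\mcZ)$ and
\begin{align}\label{eq:sub}
-d\Lambda_s\le(h_s+\zeta_s\cdot V_s)ds\qquad\text{on }\{U>R\}.
\end{align}
If $b$ is $\mcF_t$-measurable and $\E^\zeta_T[\sup_{s\in[t,T]}R_s+\int_t^Th_sds\,|\,\mcF_t]\le b$ for all $T\ge t$, then $U_t\le b$.
\end{lem}

\begin{proof}
Fix $T\ge t$ and set
\[
\tau:=\inf\{s\ge t:U_s\le R_s\}\wedge T,\qquad\tau_k:=\tau\wedge\inf\Big\{s\ge t:\int_t^s|V_r|^2dr\ge k\Big\}.
\]
Since $U>R$ on $[t,\tau)$, \eqref{eq:sub} gives
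\[
U_t\le(U-R)^+_{\tau_k}+\sup_{s\in[t,T]}R_s+\int_t^Th_sds-\int_t^{\tau_k}V_sdW^\zeta_s.
\]
Hence $U_t\le b+\E^\zeta_T[(U-R)^+_{\tau_k}|\mcF_t]$. Let $k\to\infty$, using dominated convergence. As $(U-R)^+_\tau=0$ on $\{\tau<T\}$, we get
\[
\E^\zeta_t\big[(U_t-b)^+\big]\le\E^\zeta_T\big[(U-R)^+_\tau\big]\le\E^\zeta_T\big[(U-R)^+_T\big].
\]
The right-hand side tends to $0$ as $T\to\infty$.
\end{proof}

\begin{prop}\label{prop:normal}
Under Assumption~\ref{ass:normal}, equation \eqref{eq:rbsde} has exactly one solution with $Y\in\mcD(\mcZ)$. It satisfies $|Y|\le B$.
\end{prop}

\begin{proof}
\emph{Step 1: an increasing sequence.} Taking $T=t$ in \eqref{eq:B} shows that $S^+\le B$. Define
\[
\tilde S_t:=S_t\vee(-B_t-e^{-t}),\qquad\eta_n:=\inf\Big\{t\ge0:L_t+B_t+\int_0^t|f^0_s|^2ds\ge n\Big\}\wedge n.
\]
Then $\tilde S\le S^+\le B$ and $\eta_n\uparrow\infty$. On $[0,\eta_n]$ the process $B$ is bounded by the constant $n\vee B_0$. Let $(Y^n,Z^n,K^n)$ be the solution on $[0,\eta_n]$ given by Theorem~\ref{thm:EK} for the driver $f$, the barrier $\tilde S$ and the terminal value $\tilde S_{\eta_n}$. On that interval $Y^{n+1}$ solves the same equation with terminal value $Y^{n+1}_{\eta_n}\ge\tilde S_{\eta_n}$. Therefore
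\[
\tilde S\le Y^n\le Y^{n+1}\qquad\text{on }[0,\eta_n].
\]

\emph{Step 2: $Y^n\le B$ on $[0,\eta_n]$.} We apply Lemma~\ref{lem:max} with
\[
U=Y^n_{\cdot\wedge\eta_n},\qquad R=S^+_{\cdot\wedge\eta_n},\qquad h=\ett_{[0,\eta_n)}|f^0|,\qquad b=B_{t\wedge\eta_n}.
\]
The process $(U-R)^+$ vanishes from time $\eta_n\le n$ on. For $\zeta\in\mcZ$ we have $|\zeta|\le n$ on $[0,\eta_n)$, so $\mcE(\zeta*W)_{T\wedge\eta_n}\in L^2$, and $\E^\zeta_T[\sup_{s\le T}|U_s|]<\infty$ by the Cauchy--Schwarz inequality. Thus $(U-R)^+\in\mcD$. On $\{U>R\}$ we have $Y^n>\tilde S$ and $Y^n>0$. There $dK^n=0$ and, with $\zeta$ from \eqref{eq:lin},
\[
f(s,Y^n_s,Z^n_s)\le f(s,0,Z^n_s)\le|f^0_s|+\zeta_s\cdot Z^n_s,
\]
which is \eqref{eq:sub}. The condition on $b$ follows from \eqref{eq:B} on $\{t<\eta_n\}$, and from $S^+\le B$ on the complement.

\emph{Step 3: the limit.} For fixed $l$, the sequence $(Y^n_{\eta_l})_{n\ge l}$ is non-decreasing and uniformly bounded, so it converges in $L^2$. By the continuity statement in Theorem~\ref{thm:EK}, $(Y^n,Z^n,K^n)$ converges on $[0,\eta_l]$ to a solution with barrier $\tilde S$. As limits of the same sequence, these solutions are consistent in $l$. They define a triple $(Y,Z,K)$ on $[0,\infty)$ with
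\[
-B_t-e^{-t}\le Y_t\le B_t.
\]
In particular $Y\in\mcD$, and the triple solves \eqref{eq:rbsde} with $\tilde S$ in place of $S$.

\emph{Step 4: return to the barrier $S$.} Take $U=-Y$, so that $V=-Z$ and $-d\Lambda=-f(s,Y_s,Z_s)ds-dK$. On $\{Y<0\}$ we have, with $\zeta$ from \eqref{eq:lin},
\[
-f(s,Y_s,Z_s)\le-f(s,0,Z_s)\le|f^0_s|+\zeta_s\cdot(-Z_s).
\]
Lemma~\ref{lem:max} with $R=0$, $h=|f^0|$ and $b=B_t$ gives $Y\ge-B$. So $Y_t$ never equals $-B_t-e^{-t}$, and $\{Y=\tilde S\}\subset\{Y=S\}$. Since $dK$ is carried by $\{Y=\tilde S\}$ and $Y\ge\tilde S\ge S$, the triple solves \eqref{eq:rbsde}.

\emph{Step 5: uniqueness.} Let $(Y,Z,K)$ and $(Y',Z',K')$ be solutions with $Y,Y'\in\mcD$, and take $U=Y-Y'$. On $\{U>0\}$ we have $Y>S$, hence $dK=0$. With $\zeta$ from \eqref{eq:lin}, on this set
\[
-d\Lambda_s\le\big(f(s,Y_s,Z_s)-f(s,Y'_s,Z'_s)\big)ds\le\big(f(s,Y'_s,Z_s)-f(s,Y'_s,Z'_s)\big)ds\le\zeta_s\cdot(Z_s-Z'_s)ds.
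\]
Lemma~\ref{lem:max} with $R=h=b=0$ gives $Y\le Y'$, and by symmetry $Y=Y'$. Comparing martingale parts gives $Z=Z'$, and then $K=K'$.
\end{proof}

Assumption~\ref{ass:main} speaks only of c\`adl\`ag drifts, while the $\zeta$ in \eqref{eq:lin} is in general just progressively measurable. The same is true of the linearizing drifts in \cite{P}. The next lemma shows that the distinction is harmless. It is not needed if $\mcZ^L$ is defined with progressively measurable drifts from the start.

\begin{lem}\label{lem:prog}
Let $L\ge0$ be c\`adl\`ag and let every element of $\mcZ^L$ be admissible. Then every process $\zeta$ with $|\zeta|\le L$ is admissible. Moreover, for $t\le T$, any random variable $\xi\ge0$ and any finite $\mcF_t$-measurable $b$,
\begin{align}\label{eq:transfer}
\E^\bbQ[\xi|\mcF_t]\le b\ \text{ for all }\bbQ\in\PrM^L\qquad\Longrightarrow\qquad\E^\zeta_T[\xi|\mcF_t]\le b.
\end{align}
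In particular, $\mcS^{2,0,L}\subset\mcD(\{\zeta:|\zeta|\le L\})$.
\end{lem}

\begin{proof}
With $0/0:=0$, the processes $\zeta^k_t:=kL_t\int_{(t-1/k)^+}^t(\zeta_s/L_s)ds$ belong to $\mcZ^L$. By Lebesgue's differentiation theorem they converge to $\zeta_t$ for a.e.\ $t$. Let $\theta_n:=\inf\{t:L_t>n\}\wedge n$ and $d\Prob_n:=\mcE(\zeta*W)_{\theta_n}d\Prob$. These are probability measures, and $\Prob_n=\Prob_m$ on $\mcF_{\theta_m}$ for $m\le n$. Given $\varepsilon>0$, bounded convergence provides $k_n$ with $\E^{\Prob_n}[\int_0^{\theta_n}|\zeta_s-\zeta^{k_n}_s|^2ds]\le2^{-n}\varepsilon^2$. Put $\zeta':=\sum_{n\ge1}\ett_{[\theta_{n-1},\theta_n)}\zeta^{k_n}\in\mcZ^L$, and write $D=\mcE(\zeta*W)$ and $D'=\mcE(\zeta'*W)$. Pinsker's inequality and Girsanov's theorem give
\[
\big(\E|D_{T\wedge\theta_n}-D'_{T\wedge\theta_n}|\big)^2\le2\,\E^{\Prob_n}\Big[\log\frac{D_{T\wedge\theta_n}}{D'_{T\wedge\theta_n}}\Big]=\E^{\Prob_n}\Big[\int_0^{T\wedge\theta_n}|\zeta_s-\zeta'_s|^2ds\Big]\le\varepsilon^2.
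\]
By Fatou's lemma, $\E|D_T-D'_T|\le\varepsilon$ for all $T$. Hence $\E[D_T]=1$, and $\zeta$ is admissible. Along $\varepsilon=2^{-j}$ we have $D'_T\to D_T$ and $D'_t\to D_t$ a.s. So \eqref{eq:transfer} follows from $\E[D'_T\xi|\mcF_t]\le bD'_t$ and the conditional Fatou lemma.

Finally let $U\in\mcS^{2,0,L}$. Then $U_T\to0$ a.s.\ because $\Prob\in\PrM^L$. The other two conditions defining $\mcD$ follow from \eqref{eq:transfer} with $t=0$ and $\xi=\sup_s|U_s|$ or $\xi=|U_T|$.
\end{proof}

We can now prove the main result.

\begin{thm}[{\cite[Proposition 3.5]{P}}]\label{thm:main}
Under Assumption~\ref{ass:main}, equation \eqref{eq:rbsde} has exactly one solution $(Y,Z,K)\in\mcS^{2,\bar L^y,L^z}\times\mcH^{2,loc}\times\mcS^{2,loc}$. It satisfies $|Y|\le\bar K^f+\bar K^S$.
\end{thm}

\begin{proof}
Let $\Gamma_t:=e^{\int_0^t\bar L^y_sds}\ge1$ and
\[
\hat f(t,y,z):=\Gamma_tf(t,y/\Gamma_t,z/\Gamma_t)-\bar L^y_ty,\qquad\hat S:=\Gamma S.
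\]
By the product rule, $(Y,Z,K)$ satisfies the first and third lines of \eqref{eq:rbsde} for $(f,S)$ if and only if $(\Gamma Y,\Gamma Z,\int_0^\cdot\Gamma dK)$ satisfies them for $(\hat f,\hat S)$. The pair $(\hat f,\hat S)$ fulfils Assumption~\ref{ass:normal} with
\[
L:=\underline L^y+\bar L^y+L^z,\qquad\mcZ:=\{\zeta:|\zeta|\le L^z\},\qquad B:=\Gamma(\bar K^f+\bar K^S).
\]
Indeed, part (i) follows from Assumption~\ref{ass:main}(ii), and so does \eqref{eq:lin} with $\zeta=L^z(Z-Z')/|Z-Z'|$ (zero where $Z=Z'$). Lemma~\ref{lem:prog} shows that the elements of $\mcZ$ are admissible, that $B\in\mcS^{2,0,L^z}\subset\mcD$, and that Assumption~\ref{ass:main}(iii) implies \eqref{eq:B}.

Proposition~\ref{prop:normal} therefore yields a triple with $|Y|\le\bar K^f+\bar K^S$. This bound gives $Y\in\mcS^{2,\bar L^y,L^z}$ and $Y_T\to0$, so the triple solves \eqref{eq:rbsde}. Any solution with $Y\in\mcS^{2,\bar L^y,L^z}$ has $\Gamma Y\in\mcS^{2,0,L^z}\subset\mcD$, so uniqueness follows from the same proposition.
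\end{proof}

\begin{rem}
The scheme fails if the barrier is not raised. For $f=0$ and $S=-1$ the solution is $Y=0$, while the terminal values $S_{\eta_n}$ give $Y^n=-1$ for every $n$.
\end{rem}

\section{Application to robust optimal stopping}\label{sec:game}
Let $\mcT$ be the set of stopping times and $\mcA$ the set of processes with values in a compact set $A\subset\R^d$. The coefficients in \eqref{eq:J} and \eqref{eq:sde} are measurable, non-anticipative functionals of a path $x$, and we write $\|x\|_t:=\sup_{s\le t}|x_s|$. The letter $C$ denotes constants that may differ between occurrences. The following hypotheses are those of \cite[Section 4]{P}.

\begin{ass}\label{ass:game}
There are constants $q,C_a\ge0$ and $\epsilon>0$, and a continuous function $C_\sigma$ of polynomial growth, such that:
\begin{enumerate}[(i)]
\item The coefficients have the block form
\[
a(t,x,\alpha)=\begin{bmatrix}a_1(t,x)\\a_2(t,x,\alpha)\end{bmatrix},\qquad
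\sigma(t,x)=\begin{bmatrix}\sigma_{1,1}(t,x)&0\\\sigma_{2,1}(t,x)&\sigma_{2,2}(t,x)\end{bmatrix}.
\]
They are continuous in $t$ and in $\alpha$, with $|a|\le C_a(1+\|x\|_t)$ and $|\sigma|\le C_\sigma(t)$. The maps $a_1$ and $\sigma$ are uniformly Lipschitz for $\|\cdot\|_t$, and $\sigma_{2,2}$ has a bounded inverse.
\item $\phi$ is continuous in $\alpha$, $\psi$ is continuous in $t$, and $|\phi|+|\psi|\le C(1+\|x\|_t^q)$.
\item $\rho$ is continuously differentiable, $\rho(0)=0$ and $\rho'\ge qC_a+\epsilon$.
\end{enumerate}
\end{ass}

We assume this for the rest of the section. Put $\tilde a:=(a_1,0)$ and $\breve a:=(0,\sigma_{2,2}^{-1}a_2)$, so that $a=\tilde a+\sigma\breve a$. Let $X$ be the strong solution of $dX_t=\tilde a(t,X)dt+\sigma(t,X)dW_t$ with $X_0=x_0$. For $\alpha\in\mcA$ let $\zeta^\alpha_t:=\breve a(t,X,\alpha_t)$. Then $|\zeta^\alpha_t|\le k_L(1+\|X\|_t)$ for a constant $k_L$. The discounted rewards are bounded by a multiple of
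\[
G_t:=e^{-\rho(t)}(1+\|X\|_t)^q.
\]

\subsection{A preliminary estimate}
\begin{lem}\label{lem:G}
Every $\zeta$ with $|\zeta_t|\le k_L(1+\|X\|_t)$ is admissible. There are constants $C$ and $k$ such that, for $\zeta=0$ or $\zeta=\zeta^\alpha$ with $\alpha\in\mcA$, and for all $t\le T$,
\begin{align}\label{eq:G}
\E^\zeta_T\Big[\sup_{s\in[t,T]}e^{\epsilon(s-t)/2}G_s\,\Big|\,\mcF_t\Big]\le C(1+t)^kG_t.
\end{align}
\end{lem}

\begin{proof}
The first claim is a form of Bene\v s' criterion \cite{Be}. Let $\theta_n:=\inf\{t:|X_t|\ge n\}$ and $d\Prob_n:=\mcE(\zeta*W)_{T\wedge\theta_n}d\Prob$. Under $\Prob_n$, on $[0,T]$, the process $X$ has bounded volatility and a drift bounded by $C_T(1+\|X\|_t)$. The inequalities of Gr\"onwall and Burkholder--Davis--Gundy (BDG) give $\E^{\Prob_n}[\|X\|_T]\le C'_T$ for all $n$. Hence $\E[\mcE(\zeta*W)_T]\ge\Prob_n(\theta_n>T)\ge1-C'_T/n\to1$.

For the drifts in \eqref{eq:G}, the drift of $X$ under $\bbQ^\zeta_T$ is $\tilde a$ or $a$, so it is bounded by $C_a(1+\|X\|_s)$. Let $M_s:=\sup_{u\in[t,s\wedge T]}|\int_t^u\sigma(r,X)dW^\zeta_r|$. For $s\in[t,T]$, Gr\"onwall's inequality gives
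\[
1+\|X\|_s\le e^{C_a(s-t)}(1+\|X\|_t+M_s),\qquad\text{and so}\qquad G_s\le G_te^{-\epsilon(s-t)}(1+M_s)^q.
\]
The supremum in \eqref{eq:G} is thus at most $G_t\sum_{j\ge0}e^{-\epsilon j/2}(1+M_{t+j+1})^q$. By the BDG inequality and the polynomial growth of $C_\sigma$, we have $\E^\zeta_T[(1+M_{t+j+1})^q|\mcF_t]\le C(1+t)^k(1+j)^k$ for some $k$. Summing over $j$ proves \eqref{eq:G}.
\end{proof}

\subsection{The associated reflected BSDE}
Let $\mcZ_A:=\{\zeta^\alpha:\alpha\in\mcA\}$ and $S_t:=e^{-\rho(t)}\psi(t,X)$, and define
\[
H(t,z,\alpha):=z\cdot\breve a(t,X,\alpha)+e^{-\rho(t)}\phi(t,X,\alpha),\qquad f(t,y,z):=H^*(t,z):=\min_{\alpha\in A}H(t,z,\alpha).
\]
The function $H$ is measurable, and continuous in $\alpha$ on the compact set $A$. By measurable selection \cite{Be}, there is a minimizer $\hat\alpha(t,z)$ that is jointly measurable for the progressive $\sigma$-algebra and the Borel $\sigma$-algebra in $z$.

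\begin{prop}\label{prop:game}
For these data, \eqref{eq:rbsde} has exactly one solution with $Y\in\mcD(\mcZ_A)$.
\end{prop}

\begin{proof}
We check Assumption~\ref{ass:normal} with $L_t=k_L(1+\|X\|_t)$. Part (i) is clear. With $\alpha_t=\hat\alpha(t,Z'_t)$ we have
\[
H^*(t,Z_t)-H^*(t,Z'_t)\le H(t,Z_t,\alpha_t)-H(t,Z'_t,\alpha_t)=\zeta^\alpha_t\cdot(Z_t-Z'_t),
\]
which is \eqref{eq:lin}. Since $|f^0|+|S|\le CG$, \eqref{eq:G} gives \eqref{eq:B} with $B_t:=C(1+t)^kG_t$ and $C$ large enough. Finally,
\[
B_t\le C(1+t)^ke^{-\epsilon t/2}\sup_{s\le t}e^{\epsilon s/2}G_s.
\]
So \eqref{eq:G} at time $0$ shows that $B\in\mcD(\mcZ_A)$, the case $\zeta=0$ giving $B_t\to0$ a.s. Now apply Proposition~\ref{prop:normal}.
\end{proof}

\begin{rem}\label{rem:example}
In \cite[Section 4]{P} the solution is sought with $Y\in\mcS^{2,0,L}$, where $L_t=\sup_{\alpha\in A}|\breve a(t,X,\alpha)|$ (taken to be c\`adl\`ag, as the definition of this space requires). By Lemmas~\ref{lem:prog} and~\ref{lem:G}, any such solution is the one of Proposition~\ref{prop:game}. Thus Theorem~\ref{thm:game} below contains \cite[Theorem 4.7]{P}.

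There need not be a solution in that space, since $\mcZ^L$ contains drifts that no control produces. Take $d=2$, $x_0=(1,0)$, $\sigma=\mathrm{diag}(12,1)$, $a_1=\phi=0$, $\rho(t)=2t$ and
\[
a_2(t,x,\alpha)=\psi(t,x)=\ell_t(x):=\int_0^te^{s-t}x^1_sds.
\]
Assumption~\ref{ass:game} holds with $q=C_a=\epsilon=1$, and $\zeta:=(\ell(X),0)\in\mcZ^L$. The function $m(t):=\E^\zeta_t[\ell_t(X)]$ solves $m''+m'=12m$ with $m(0)=0$ and $m'(0)=1$, so $m(t)=(e^{3t}-e^{-4t})/7$. Hence $\E^\zeta_T[S_T]=e^{-2T}m(T)\to\infty$, and no process $Y\ge S$ belongs to $\mcS^{2,0,L}$.
\end{rem}

\subsection{The saddle point}
Write $\bbQ^\alpha_T$, $\E^\alpha_T$ and $W^\alpha$ for the objects attached to $\zeta^\alpha$. Under $\bbQ^\alpha_T$ the pair $(X,W^\alpha)$ solves \eqref{eq:sde} on $[0,T]$. The reward \eqref{eq:J} in weak formulation is therefore $J:=\lim_{T\to\infty}J_T$, where
\[
J_T(\tau,\alpha):=\E^\alpha_T\Big[\int_0^{\tau\wedge T}e^{-\rho(s)}\phi(s,X,\alpha_s)ds+\ett_{[\tau\le T]}S_\tau\Big].
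\]
The limit exists because \eqref{eq:G} gives $|J_{T'}-J_T|\le Ce^{-\epsilon T/2}$ for $T'\ge T$. What remains is the usual verification argument, as in \cite{P}.

\begin{thm}\label{thm:game}
Under Assumption~\ref{ass:game}, let $(Y,Z,K)$ be the solution in Proposition~\ref{prop:game}. Put $\tau^*:=\inf\{t\ge0:Y_t=S_t\}$ and $\alpha^*_t:=\hat\alpha(t,Z_t)$. Then
\[
J(\tau,\alpha^*)\le Y_0\le J(\tau^*,\alpha)\qquad\text{for all }(\tau,\alpha)\in\mcT\times\mcA.
\]
Consequently $(\tau^*,\alpha^*)$ is a saddle point, and $Y_0=J(\tau^*,\alpha^*)=\sup_\tau\inf_\alpha J(\tau,\alpha)=\inf_\alpha\sup_\tau J(\tau,\alpha)$.
\end{thm}

\begin{proof}
The process $N^\alpha_t:=Y_t+\int_0^te^{-\rho(s)}\phi(s,X,\alpha_s)ds$ satisfies
\[
dN^\alpha_t=\big(H(t,Z_t,\alpha_t)-H^*(t,Z_t)\big)dt-dK_t+Z_tdW^\alpha_t.
\]
Also $\E^\alpha_T[\sup_{t\le T}|N^\alpha_t|]<\infty$, by \eqref{eq:G} and because $Y\in\mcD(\mcZ_A)$. The $dt$-term is non-negative and vanishes for $\alpha=\alpha^*$, while $K=0$ up to time $\tau^*$. So on $[0,T]$ the process $N^{\alpha^*}$ is a $\bbQ^{\alpha^*}_T$-supermartingale, and $N^\alpha_{\cdot\wedge\tau^*}$ is a $\bbQ^\alpha_T$-submartingale. Since $Y\ge S$, with equality at $\tau^*$ when $\tau^*<\infty$, optional sampling gives
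\[
J_T(\tau,\alpha^*)-\E^{\alpha^*}_T|Y_T|\le\E^{\alpha^*}_T\big[N^{\alpha^*}_{\tau\wedge T}\big]\le Y_0\le\E^\alpha_T\big[N^\alpha_{\tau^*\wedge T}\big]\le J_T(\tau^*,\alpha)+\E^\alpha_T|Y_T|.
\]
Let $T\to\infty$ and use $Y\in\mcD(\mcZ_A)$.
\end{proof}

\end{document}
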